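# A Root-n Barrier for Structured Gene-Environment Interaction Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured gene-environment (G-E) interaction analysis writes each interaction as a main effect times a multiplier. Both factors receive a minimax concave penalty (MCP) and a quadratic smoothness penalty. We determine, up to constants, how weak the effects can be before the global minimizer of this criterion fails to recover them.

Our setting has $p$ independent Gaussian G measurements, a fixed number of symmetric binary E factors, a difference penalty of any fixed order, and $\log n\ll\log p\ll n$. There are $p^{o(1)}$ nonzero effects of bounded total strength. Recovery means that both coefficients and fitted values have small error relative to that strength. Suppose that the main effects have size $b$ and that both factors are smooth over $h\to\infty$ adjacent positions. With the usual MCP parameter $r=3$, the worst-case threshold for $nb^2$ is $\log p$, as if there were no structure. When all tuning parameters and the units of E are chosen optimally, it is
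$$\frac{\log p}{h}+\min\Big\{1,\frac{\sqrt n}{h}\Big\}.$$
The minimax threshold is only $(\log p)/h$. The lower bound covers data-dependent tuning and uses a signal whose factors are all nonnegative and smooth. The extra term arises because rescaling the factors lets the criterion interpolate noise cheaply. Adding a small ridge term to the structure matrix removes it.

## 1 Introduction

Joint models of gene-environment (G-E) interactions have far more coefficients than subjects, so they depend on prior information. Few effects are expected to be nonzero. An interaction is expected to come with a main G effect. Neighboring SNPs are expected to act similarly. Wu, Zhang and Ma (2018), hereafter WZM, combine these three ideas in one criterion. They obtain the hierarchy from a product decomposition, related to that of Choi et al. (2010). They then apply the MCP (Zhang, 2010) and a quadratic structure penalty to each factor.

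For $s$ nonzero coefficients, WZM establish a local minimizer with the correct support and squared error $O_p(s/n)$. Their conditions require the smallest nonzero coefficient $b_0$ to satisfy $nb_0^2\gg s+\log p\log n$, and the weight of the structure penalty to be $O(n^{-1/2})$. Neither the rate nor the signal condition improves with smoothness. This leaves open how much the structure can contribute when the criterion is tuned to exploit it.

For main effects alone, sparse and quadratic penalties have been combined by Hebiri and van de Geer (2011), Huang et al. (2011), and Guo et al. (2016). See also Tran et al. (2022). That work gives sufficient conditions for success, including gains from better conditioning and variance reduction on the selected support. She et al. (2018) obtain minimax rates under hierarchy without smoothness.

Lower bounds for whole families of penalized estimators are known for coordinate-separable penalties (Zhang et al., 2017) and for convex penalties (Oymak et al., 2015; Bellec, 2018). Our lower bound shares with Bellec's the strategy of playing noise fitting against bias. However, the WZM criterion is neither separable nor convex. The closest work on the factorization is Hoff (2017). He shows that rescaling turns ridge penalties on two factors into an $\ell_1$ penalty on their product, and proposes penalties on the factors derived from spatial covariance models.

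In this article we find the recovery threshold of the global minimizer of the WZM criterion, for the adjacency structure and an independent Gaussian design with very large $p$. Let the effects have size $b$ and be smooth over $h$ positions. If $\log p\le\sqrt n$, as WZM assume, the best tuning needs $nb^2$ of order
$$\max\{1,(\log p)/h\}\quad\text{for }h\le\sqrt n,\qquad\qquad \sqrt n/h\quad\text{for }h\ge\sqrt n.$$
An optimal estimator needs only $(\log p)/h$. Thus the criterion gains nothing as $h$ grows from $\log p$ to $\sqrt n$, and from then on it loses a factor $\sqrt n/\log p$. The order of the difference penalty does not matter. The loss occurs even though the true main effects and multipliers have exactly the structure that the penalties describe. We also show that a small change in the structure matrix attains the optimal threshold.

## 2 Methods

For subjects $i=1,\dots,n$, the model is
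$$Y_i=\sum_{k=1}^qZ_{ik}\alpha_k+\sum_{j=1}^pX_{ij}\beta_j+\sum_{k=1}^q\sum_{j=1}^pZ_{ik}X_{ij}\eta_{kj}+\varepsilon_i,\qquad \eta_k=\beta\odot\gamma_k,$$
where $\odot$ denotes entrywise multiplication. Write $\theta=(\alpha,\beta,\gamma_1,\dots,\gamma_q)$ and $\Theta=\Theta(\theta)=(\alpha,\beta,\eta_1,\dots,\eta_q)$. Put $W^{(k)}_{ij}=Z_{ik}X_{ij}$ and $D=(Z,X,W^{(1)},\dots,W^{(q)})$. Then $Y=D\Theta^0+\varepsilon$, where the superscript $0$ marks the true value. Unmarked norms are Euclidean.

Fix an integer $m\ge1$. Let $\Delta v_j=v_{j+1}-v_j$, and define $J$ by $v'Jv=\|\Delta^mv\|^2$. The criterion is
$$Q_n(\theta)=\frac1{2n}\|Y-D\Theta\|^2+\mathrm{Pen}(\theta),\qquad \mathrm{Pen}(\theta)=P(\beta)+\sum_{k=1}^qP(\kappa\gamma_k),\tag{1}$$
where
$$P(v)=\sum_{j=1}^p\rho(|v_j|)+\frac{\lambda_2}2v'Jv,\qquad \rho(x)=\int_0^x(\lambda_1-t/r)_+\,dt.$$
A *tuning* is a choice of $\lambda_1,\lambda_2\ge0$ and $r,\kappa>0$. The spline criterion of WZM is the case $m=2$, $\kappa=1$, and their numerical work uses $r=3$. A general $\kappa$ amounts to applying their criterion to $Z/\kappa$. We include it so that the lower bound does not depend on the units of E.

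The infimum of $Q_n$ need not be attained. By a *minimizer* we therefore mean any $\hat\theta$ with $Q_n(\hat\theta)\le\inf Q_n+1/n$.

**The parameter class.** Let $\mathcal F=\mathcal F(s,h,b)$ consist of all $\theta$ with $\|\alpha\|\le1$ such that each of the vectors $v=\beta/b,\gamma_1,\dots,\gamma_q$ satisfies
$$\|v\|_0\le s,\qquad\|v\|_\infty\le1,\qquad\|\Delta^mv\|^2\le sh^{-2m}.$$
Main effects and interactions then have size at most $b$, and the integer $h$ is the distance over which they vary.

**Measuring error.** We add the errors in coefficients and fitted values:
$$\mathcal E(\hat\theta)=\|\hat\Theta-\Theta^0\|^2+n^{-1}\|D(\hat\Theta-\Theta^0)\|^2.$$
Ignoring all G measurements gives a worst-case error of order $sb^2$. Recovery means that $\mathcal E$ is a small fraction of $sb^2$.

### 2.1 An interpolating fit

The following informal calculation explains the role of $\sqrt n$. Take $\kappa=b$. To retain a signal in $\mathcal F$, its penalty should not exceed the order $sb^2$ of its contribution to the fit. This suggests $r\lambda_1^2\lesssim b^2$ and $\lambda_2\lesssim h^{2m}$.

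A combination $v$ of $4n$ adjacent bumps, each of width $w$, has enough freedom to interpolate $Y$. Let $\phi$ be a smooth plateau covering all these bumps, and set
$$\beta=v/t,\qquad\gamma_1=t\phi,\qquad\text{so that }\eta_1=v.$$
The rough factor can be made small by enlarging the smooth one. After optimizing over $t$, the penalty is at most of order
$$nb^2w+(nb^2w)^{1/2}\{h^2/(nw^2)\}^m.$$
For $w\asymp\max(1,h/\sqrt n)$, this is small whenever $nb^2w$ is small. Any accurate fit has $Q_n$ at least about $1/2$, so the interpolant is preferred. The Appendix makes this argument rigorous. The main difficulty is that a minimizer may offset its penalty by fitting part of the noise.

### 2.2 Statistical properties

The integers $q$ and $m$ are fixed, while $p,s,h,b$ may vary with $n\to\infty$. Write $L=\log p$. Three conditions are used throughout.

**(C1)** The variables $X_{ij}$ and $\varepsilon_i$ are standard normal, each $Z_{ik}$ is uniform on $\{-1,1\}$, and all are independent.

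**(C2)** $\log(ns)=o(L)$ and $L=o(n)$.

**(C3)** $h\to\infty$, $h\le s$, and $\log n\le nsb^2\le n$.

Condition (C1) removes collinearity as a possible cause of failure. Condition (C2) includes the growth of $p$ considered by WZM when $s$ is at most polynomial in $n$. Condition (C3) bounds the total signal-to-noise ratio. No lower bound is placed on individual coefficients, and $s$ may exceed $n$.

Define
$$g=\max\big\{1,\ h\min(1,b/\kappa)^{1/m}\big\},\qquad \Lambda(r,\kappa)=\min(r,1)\,L+\frac Lg+\min\Big\{1,\sqrt{\frac n{gh}}\Big\}.\tag{2}$$
Unless indicated otherwise, constants depend only on $m$ and $q$.

**Theorem 1.** *Assume (C1)–(C3). There are a constant $c>0$ and a parameter $\theta^0\in\mathcal F$ with nonnegative entries for which the following holds with probability tending to one. Simultaneously for all tunings with $nb^2\le c\Lambda(r,\kappa)$, every minimizer of (1) satisfies $\mathcal E(\hat\theta)\ge csb^2$.*

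All proofs are in the Appendix. Because Theorem 1 is simultaneous over tunings, it covers BIC, cross-validation, and even a choice made with knowledge of $\theta^0$. If $s\le n$, then for minimizers with at most $n/L$ nonzero effects it also holds for $\|\hat\Theta-\Theta^0\|^2$ alone, with a smaller constant.

The next result shows that (2) is the correct order when $r\le3$ and $\kappa\ge b$.

**Theorem 2.** *Assume (C1)–(C3). For each $\delta\in(0,1)$ there are constants $a\in(0,1)$ and $C_\delta$, depending also on $\delta$, with the following property. Let $r\le3$ and $\kappa\ge b$ be nonrandom, suppose that $nb^2\ge C_\delta\Lambda(r,\kappa)$, and set*
$$\lambda_1=b\sqrt{a/r},\qquad\lambda_2=ah^{2m}b^2/\kappa^2.\tag{3}$$
*Then, with probability tending to one uniformly over $\theta^0\in\mathcal F$, every minimizer of (1) satisfies $\mathcal E(\hat\theta)\le\delta sb^2$.*

Since $g\le h$, every tuning has
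$$\Lambda(r,\kappa)\ge\Lambda_*:=\frac Lh+\min\Big\{1,\frac{\sqrt n}h\Big\}.$$
Also $\Lambda(1/h,b)\le2\Lambda_*$. Hence $\Lambda_*$ is the threshold for the whole family (1).

The last result gives the threshold over all estimators. Part (a) is a standard Fano bound, included as a benchmark. Its scale is familiar from the detection of intervals (Arias-Castro et al., 2005).

**Theorem 3.** *Assume (C1)–(C3). There are positive constants $c,K,C$ such that the following hold.*

*(a) If $nb^2\le cL/h$, then for large $n$ every estimator satisfies*
$$\sup_{\theta^0\in\mathcal F}\Pr\{\|\hat\Theta-\Theta^0\|^2\ge csb^2\}\ge1/2.$$

*(b) Suppose that $a:=\{KL/(nhb^2)\}^{1/2}\le1$. In (1), replace $J$ by $J+h^{-2m}\mathrm{Id}$. Take $r=1/h$, $\kappa=b$, and the values (3) with this $a$. Then, with probability tending to one uniformly over $\mathcal F$, every minimizer satisfies $\mathcal E(\hat\theta)\le Casb^2$.*

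The added ridge term makes the tall plateau of Section 2.1 expensive. It changes the penalty at the truth by only $O(asb^2)$.

## 3 Examples

The table gives the order of the threshold for $nb^2$. The last column takes $L=n^{1/10}$ and $s=h\asymp n^{4/5}$.

| Procedure | Threshold for $nb^2$ | Example |
|---|---|---|
| Criterion (1) with $r=3$, $\kappa\ge b$ | $L$ | $n^{1/10}$ |
| Criterion (1) with $m=2$, $\kappa=1$, best $r$ | $\min\{L,(nL^4/h^4)^{1/5}\}+\min\{1,(n^5/h^8)^{1/9}\}$ | $n^{-7/45}$ |
| Criterion (1) with best $r$ and $\kappa$ | $L/h+\min\{1,\sqrt n/h\}$ | $n^{-3/10}$ |
| Minimax, attained in Theorem 3(b) | $L/h$ | $n^{-7/10}$ |

The first row is the familiar threshold for unstructured sparse regression. The second describes the spline criterion of WZM with standardized E factors. It follows by substituting $g=\max(1,h\sqrt b)$ into (2) and solving for $nb^2$.

The theorems also limit improvements of the rate $s/n$. Suppose that $L\ll h\le\sqrt n$ and $s\le n$, and let $b^2$ be a sufficiently small constant multiple of $1/n$. At the parameter of Theorem 1, every tuning of (1) has $\mathcal E\gtrsim s/n$. The modified criterion achieves $\mathcal E\lesssim(s/n)\sqrt{L/h}$ throughout $\mathcal F$.

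## 4 Discussion

Penalizing the roughness of two factors controls their product only at the geometric mean of their length scales. In a regression with $n$ subjects, one factor can be smooth over $n$ times the length scale of the other. This produces the term $\sqrt n/h$. Theorem 2 shows that no larger obstruction remains at the best tuning, and Theorem 3 shows that this one is avoidable.

The results concern the estimator defined by global minimization. They do not contradict the local statements of WZM for strong signals, and they do not describe the output of a particular descent algorithm. The upper bounds use tunings that depend on $b$ and $h$, and we make no claim about efficient computation or exact support recovery. For dense minimizers, the lower bound relies on including fitted values in the error. Correlated designs and general network Laplacians remain to be studied.

## Appendix

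### Notation and a deterministic lemma

Throughout, $n$ is large and the positive constants $c,C$ may change between occurrences. Put $\nu=r\lambda_1$ and $\mu=r\lambda_1^2$. For $x\ge0$,
$$\tfrac12\lambda_1\min(x,\nu)\le\rho(x)\le\min(\lambda_1x,\mu/2).$$
Define
$$\tau=\max\{1,\lambda_2^{1/(2m)}\},\qquad\omega=\max\{1,(\lambda_2\kappa\mu^{m-1/2})^{1/m}\}.$$
Call a tuning *$K$-admissible* if
$$n\lambda_1^2\ge KL,\qquad n\mu\tau\ge KL,\qquad n\mu\omega\ge K.\tag{A1}$$
The lower bound will show that (A1) is necessary with a small constant. The upper bound will use it with a large one.

The *factors* of $\theta$ are $u_0=\beta$ and $u_k=\kappa\gamma_k$, so that $\eta_k=u_0\odot u_k/\kappa$. For an integer interval $I$, let $\Pi(I)$ be the sum of those terms of $\mathrm{Pen}(\theta)$ that involve only indices in $I$. Likewise, $\|v\|_I$ and $\|\Delta^mv\|_I$ use only entries and differences contained in $I$. Define a matrix $M_{I,w}\succeq\mathrm{Id}$ and two norms by
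$$\|v\|_{I,w}^2=v_I'M_{I,w}v_I=\|v\|_I^2+w^{2m}\|\Delta^mv\|_I^2,\qquad[v]_I=|I|^{-1/2}\|v\|_{I,|I|}.$$

**Lemma 1.** *Let $|I|=\ell\ge4m$, and let $E\subset I$ have $|E|\ge\ell/2$. Then*

*(a) $[v]_I\le C\{\ell^{-1}\sum_{j\in E}|v_j|+\ell^{m-1/2}\|\Delta^mv\|_I\}$;*

*(b) $[u\odot v]_I\le C[u]_I[v]_I$;*

*(c) $\operatorname{tr}M_{I,w}^{-1}\le C(1+\ell/w)$ for every integer $w\ge1$.*

*Proof.* Let $S$ be the expression in braces in (a). Let $\pi$ be the polynomial of degree less than $m$ that agrees with $v$ at the first $m$ points of $I$. Repeated summation and the Cauchy–Schwarz inequality give $\ell^k|\Delta^k(v-\pi)|\le S$ on $I$ for $0\le k<m$.

At least $\ell/4$ points of $E$ have $|v_j|\le4S$, and hence $|\pi_j|\le5S$. Among them are $m$ points at mutual distances at least $\ell/(8m)$. Lagrange interpolation at these points gives $\ell^k|\Delta^k\pi|\le CS$ on $I$. Therefore
$$\ell^k\max_I|\Delta^kv|\le CS,\qquad0\le k<m.\tag{A2}$$
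This proves (a).

For $E=I$ we have $S\le2[v]_I$. Part (b) then follows from (A2) and
$$\Delta^m(u\odot v)_j=\sum_{k=0}^m\binom mk\Delta^ku_j\,\Delta^{m-k}v_{j+k}.$$

For (c), note that $(M_{I,w}^{-1})_{jj}=\sup_vv_j^2/\|v\|_{I,w}^2\le1$. If $w'=\min(w,\ell)\ge4m$, apply (A2) on a subinterval of length $w'$ containing $j$. In all cases this gives $(M_{I,w}^{-1})_{jj}\le C/w'$. ∎

**Bumps.** Let $F(x)=\{4x(1-x)\}^m$ on $[0,1]$, and $F=0$ elsewhere. For integers $w\ge1$ and $1\le i\le p/w$, set
$$(f_{w,i})_j=F\Big(\frac{j-(i-1)w}{w+1}\Big),\qquad\psi_{w,i}=f_{w,i}/\|f_{w,i}\|.$$
For fixed $w$, these vectors have disjoint supports of size $w$, and $cw\le\|f_{w,i}\|^2\le w$. The function $F^{(m-1)}$ is Lipschitz, and each $m$th difference meets at most $m+1$ bumps. Hence
$$\Big\|\Delta^m\sum_ix_i\psi_{w,i}\Big\|\le Cw^{-m}\|x\|.\tag{A3}$$
Fix $c_0\in(0,1]$ so small that $c_0$ times any sum of $\lfloor s/h\rfloor$ distinct bumps $f_{h,i}$ satisfies the three constraints defining $\mathcal F$.

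**Probabilistic tools.** We work on the event that $0.99\le\|\varepsilon\|^2/n\le2$ and $\|Y\|^2/n\le C$. Its probability tends to one uniformly over $\mathcal F$.

For a bounded set $T$, let $\Gamma(T)=\mathbb E\sup_{v\in T}|z'v|$, with $z$ standard normal. The rows of $D$ are independent, centered, isotropic and sub-Gaussian with bounded norm. Consequently, for $y\ge0$, with probability at least $1-4e^{-y^2}$,
$$\sup_{v\in T}\Big\{\big|\|Dv\|-\sqrt n\|v\|\big|+\frac{|\varepsilon'Dv|}{\|\varepsilon\|}\Big\}\le C\Big\{\Gamma(T)+y\sup_{v\in T}\|v\|\Big\}.\tag{A4}$$
The first term is bounded by the matrix deviation inequality of Liaw et al. (2017). The second is bounded by Talagrand's sub-Gaussian comparison inequality, applied conditionally on $\varepsilon$ (Vershynin, 2018, Section 8.6).

We also use Gaussian concentration. In particular, the expected maximum of $N$ $1$-Lipschitz functions of $z$ exceeds their largest mean by at most $\sqrt{2\log N}$.

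### Proof of Theorem 1

**Lemma 2.** *Let $\theta^0\in\mathcal F$. With probability tending to one, every tuning with $\lambda_2\le p^{1/8}$ and $\inf Q_n\ge1/3$ is $c$-admissible.*

*Proof.* We construct two families of competing fits.

*Main effects only.* Fix integers $w,N\le p^{1/4}$ with $N\ge C_1n/L$, where $C_1$ is a large constant. At least $p^{3/4}/2$ bumps $\psi_{w,i}$ miss the support of $\beta^0$. For these bumps, the vectors $X\psi_{w,i}$ are independent standard normal vectors, independent of $Y$.

Put $\zeta_i=Y'X\psi_{w,i}/\|Y\|$. Then $\Pr(\zeta_i\ge\sqrt L/2)=p^{-1/8-o(1)}$. Except with probability $\exp(-cp^{1/2})$, at least $N$ of these indices satisfy $\zeta_i\ge\sqrt L/2$. Let $T$ consist of the first $N$. Take $\alpha=0$, $\gamma=0$ and
$$\beta=x\sum_{i\in T}\psi_{w,i},\qquad x=\frac{\|Y\|}{\sum_{i\in T}\zeta_i}\le\frac{C\sqrt{n/L}}N.$$
The residual is orthogonal to $Y$. Given $Y$ and the $\zeta_i$, its squared norm is distributed as $x^2N\chi^2_{n-1}$. Except with probability $e^{-cn}$, the lack-of-fit term is therefore at most $x^2N\le1/6$.

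A union bound covers all pairs $(w,N)$, because $L=o(n)$. By (A3), every tuning with $\inf Q_n\ge1/3$ then satisfies
$$\tfrac16\le\min\{Nw\mu,\ C\lambda_1\sqrt{nw/L}\}+C\lambda_2w^{-2m}\frac n{LN}.$$
Taking $w=1$ and $N=\lfloor p^{1/4}\rfloor$ gives $n\lambda_1^2\ge cL$. Taking $w=\lceil\tau\rceil$ and $N=\lceil C_2n/L\rceil$, with $C_2$ large, gives $n\mu\tau\ge cL$.

*Interpolation by interactions.* For $w\le p^{1/4}$, the matrix $G=(X\psi_{w,1},\dots,X\psi_{w,4n})$ is an $n\times4n$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt n/2$, except with probability $e^{-n/8}$. A union bound again covers all $w$.

If $t>0$ and $t\notin(2/3,2)$, then $|Z_{i1}+1/t|\ge1/2$ for all $i$. So there is $x\in\mathbb R^{4n}$ with $\|x\|\le C$ and
$$(Z_{i1}+1/t)(Gx)_i=Y_i\quad\text{for all }i.$$
Let $v=\sum_ix_i\psi_{w,i}$. Choose $\phi$ equal to $1$ on $[1,4nw]$ and to $0$ beyond $8nw$, with $\|\Delta^m\phi\|^2\le C(nw)^{1-2m}$. The parameter with $\beta=v/t$, $\gamma_1=t\phi$ and all other components zero fits $Y$ exactly. Hence
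$$\tfrac13\le6nw\mu+C\lambda_2\{w^{-2m}t^{-2}+\kappa^2t^2(nw)^{1-2m}\}.$$
We can choose $t$ within a factor $3$ of its unconstrained optimum, which gives
$$\tfrac13\le6nw\mu+C\lambda_2\kappa w^{-m}(nw)^{1/2-m}.$$

If $n\mu>1/36$, the third inequality in (A1) already holds with a constant. Otherwise take $w=\lfloor1/(36n\mu)\rfloor$. This is at most $C\tau/L\le p^{1/4}$ by the first part. It follows that $\lambda_2\kappa\ge c(n\mu)^{-m}\mu^{1/2-m}$, and so $n\mu\omega\ge c$. ∎

**Lemma 3.** *With probability tending to one, the following holds for all $\ell\in\{s,2s,4s,\dots\}$ and $w\in\{1,2,4,\dots\}$ not exceeding $p$. For each $G\in\{X,W^{(1)},\dots,W^{(q)}\}$ and each $v$ supported on $I=[1,\ell]$,*
$$\frac{|\varepsilon'Gv|}n\le C\sqrt{\frac{\ell/w+\log n}n}\,\|v\|_{I,w},\qquad\frac{\|Gv\|^2}n\le C\Big(1+\frac\ell{nw}\Big)\|v\|_{I,w}^2.$$

*Proof.* Each $G$ is a standard Gaussian matrix independent of $\varepsilon$. Write $M=M_{I,w}$. Both $\|M^{-1/2}G_I'\varepsilon\|/\|\varepsilon\|$ and $\|G_IM^{-1/2}\|_{\rm op}$ are $1$-Lipschitz in $G$. The first has mean at most $(\operatorname{tr}M^{-1})^{1/2}$. By Chevet's inequality, the second has mean at most $\sqrt n+(\operatorname{tr}M^{-1})^{1/2}$. Apply Lemma 1(c), Gaussian concentration at level $3\sqrt{\log n}$, and a union bound over the $O(L^2)=O(n^2)$ pairs $(\ell,w)$. ∎

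Now define the parameter of Theorem 1 by
$$v^0=c_0\sum_{i\le\lfloor s/h\rfloor}f_{h,i},\qquad\beta^0=bv^0,\qquad\gamma_1^0=v^0,$$
with all other components zero. Put $B^2=sb^2$, so that $(\log n)/n\le B^2\le1$.

Work on the events of Lemmas 2 and 3, which do not depend on the tuning. Suppose that some tuning has a minimizer with $\mathcal E(\hat\theta)\le\delta_0B^2$, where $\delta_0\le0.01$ is a small constant. It suffices to prove that $nb^2\ge c\Lambda(r,\kappa)$. Below, $\Pi(\cdot)$ and $\hat u_k$ refer to $\hat\theta$.

**Step 1: an accurate fit pays the penalty of the signal.** The residual has norm at least $0.89\sqrt n$, so $\inf Q_n\ge1/3$. Also $\mathrm{Pen}(\hat\theta)\le Q_n(0)+1/n\le C$.

Choose an interval $[x_0,x_1]\subset(0,1)$ on which $F^{(m)}$ has no zero. Let $d=\lfloor(x_1-x_0)h/(2m)\rfloor$ and $\Delta_dv_j=v_{j+d}-v_j$. Consider the indices $j$ whose relative position within a bump lies in $[x_0,(x_0+x_1)/2]$. There are at least $cs$ of them. For each one, $v^0\ge c$ along the progression $j,j+d,\dots,j+md$. The mean value theorem also gives $|\Delta_d^mv_j^0|\ge c$.

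At all but $\delta_0^{1/2}s$ indices, both $\hat\beta_j$ and $\hat\eta_{1j}$ are within $\delta_0^{1/4}b$ of their true values. At such an index, if $v_j^0\ge c$, both $\hat\beta_j/b$ and $\hat\gamma_{1j}=\hat\eta_{1j}/\hat\beta_j$ are within $C\delta_0^{1/4}$ of $v_j^0$. Each index lies in at most $m+1$ progressions. Thus, for small $\delta_0$, at least $cs$ progressions satisfy
$$|\hat\beta_j|\ge cb,\qquad|\Delta_d^m\hat\beta_j|\ge cb,\qquad|\Delta_d^m\hat\gamma_{1j}|\ge c.$$
Put $\nu_*=\min(\nu,b)$ and $\mu_*=\lambda_1\nu_*$. Since $\|\Delta_d^mv\|_{[1,s]}\le d^m\|\Delta^mv\|_{[1,s]}$, we obtain
$$\Pi([1,s])\ge c_1\{s\mu_*+\lambda_2(b^2+\kappa^2)sh^{-2m}\}.\tag{A5}$$
In particular, $\lambda_2\le Cns^{2m}=p^{o(1)}$. Lemma 2 now shows that the tuning is $c$-admissible. Together with $b^2\ge1/(ns)$, this gives $\mu_*\ge p^{-o(1)}$.

**Step 2: deleting the signal.** We cut the fit at a place found by averaging, as in De Giorgi's slicing argument. Let $A$ be a large integer, and let $0<a\le\min\{c_1,1/(16A)\}$. Both constants are fixed below.

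Let $\ell$ be the first of $s,2s,4s,\dots$ for which $\Pi([1,2\ell])<2a\mu_*\ell$. Because $\mathrm{Pen}(\hat\theta)\le C$, such an $\ell$ exists and is $p^{o(1)}$. Write $\Pi_0=\Pi([1,\ell])$. By (A5) and the minimality of $\ell$,
$$\Pi([1,2\ell])<2a\mu_*\ell\le2\Pi_0,\qquad\lambda_2b^2\ell^{1-2m}\le\lambda_2b^2sh^{-2m}\le\Pi_0/c_1.\tag{A6}$$

Call $j\le2\ell$ *small* if $|\hat u_{kj}|\le\nu_*$ for all $k$. By (A6), at most $4a\ell$ indices are not small. For each $k$, the sum of $|\hat u_{kj}|$ over small indices is at most $4ab\ell$.

Among $A$ disjoint subintervals of $(\ell,2\ell]$ of length $\lfloor\ell/A\rfloor$, there is one, $I$, with $\Pi(I)\le2\Pi_0/A$. At least half of its indices are small. Choose $\chi\in[0,1]^p$ with $[\chi]_I\le C$ that equals $0$ through the first third of $I$ and $1$ from the last third onward. Set
$$\tilde\theta=(\hat\alpha,\chi\odot\hat\beta,\chi\odot\hat\gamma_1,\dots,\chi\odot\hat\gamma_q).$$
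This removes all of $\Pi_0$. The only penalty terms that can increase are differences contained in $I$. Lemma 1(a,b) and (A6) give
$$\lambda_2\|\Delta^m(\chi\odot\hat u_k)\|_I^2\le C\lambda_2\{A^{2m+1}a^2b^2\ell^{1-2m}+\|\Delta^m\hat u_k\|_I^2\}\le C(A^{2m+1}a^2+A^{-1})\Pi_0,$$
where $C$ does not depend on $A$ or $a$. Fix $A$ large and then $a$ small, so that $\mathrm{Pen}(\tilde\theta)\le\mathrm{Pen}(\hat\theta)-\Pi_0/2$.

The vector $V=\hat\Theta-\tilde\Theta$ has zero $\alpha$ block. Its other blocks are $V_0=(1-\chi)\odot\hat\beta$ and $V_k=(1-\chi\odot\chi)\odot\hat\eta_k$. They are supported on $I_*=[1,2\ell]$, and each has norm at most $2B$. Expand $Q_n(\hat\theta)\le Q_n(\tilde\theta)+1/n$ and use $n^{-1}\|D(\hat\Theta-\Theta^0)\|^2\le B^2$. This gives
$$\Pi_0/2\le\varepsilon'DV/n+\|DV\|^2/n+2B^2.\tag{A7}$$

**Step 3: noise cannot pay for the penalty.** We show that $\Pi_0\le CB^2$. Recall that $\Pi_0\le C$.

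First suppose that $\nu>b$, so that $\mu_*=\lambda_1b$. By (A5), (A6) and admissibility,
$$\frac{\ell B^2}n=\frac{(\ell\mu_*)(s\mu_*)}{n\lambda_1^2}\le\frac{C\Pi_0^2}L.$$
Lemma 3 with $w=1$ bounds the right side of (A7) by $C\Pi_0/\sqrt L+CB^2$. The claim follows.

Now suppose that $\nu\le b$. Then $\mu_*=\mu$ and $\ell\le C\Pi_0/\mu\le C/\mu$. Let $\xi\in(0,1)$ be a small constant, and let $w$ be the largest power of two not exceeding $\max\{1,\xi/(n\mu)\}$. Then $\ell/(nw)\le C\Pi_0/\xi$. We claim that
$$\|V_k\|_{I_*,w}\le C(B+\xi^m\sqrt{\Pi_0}),\qquad0\le k\le q,\tag{A8}$$
with $C$ independent of $\xi$.

For $w=1$ this is immediate. For $w>1$, admissibility gives $\min(\tau,\omega)\ge c/(n\mu)\ge cw/\xi>1$. Hence $\lambda_2=\tau^{2m}$ and $\lambda_2\kappa\mu^{m-1/2}=\omega^m$. Lemma 1(a) and (A6) give
$$[\hat u_k]_{I_*}\le C\big(b+\ell^{m-1/2}\sqrt{\Pi_0/\lambda_2}\big)\le C\ell^{m-1/2}\sqrt{\Pi_0/\lambda_2}.$$
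Since $A$ is fixed, $[\chi]_{I_*}\le C$. Lemma 1(b) therefore yields, for $k\ge1$,
$$\|\Delta^mV_0\|_{I_*}\le\frac{C\sqrt{\Pi_0}}{\tau^m},\qquad\|\Delta^mV_k\|_{I_*}\le\frac{C\ell^{m-1/2}\Pi_0}{\lambda_2\kappa}\le\frac{C\sqrt{\Pi_0}}{\omega^m}.$$
This proves (A8).

Insert (A8) and Lemma 3 into (A7), and apply Young's inequality:
$$\Pi_0/2\le C(\sqrt{\Pi_0/\xi}+B)(B+\xi^m\sqrt{\Pi_0})+C\xi^{-1}(B^2+\xi^{2m}\Pi_0)\le C\xi^{1/2}\Pi_0+C_\xi B^2.$$
A sufficiently small $\xi$ gives $\Pi_0\le CB^2$.

**Step 4: conclusion.** By (A5) and Step 3,
$$\mu_*\le Cb^2,\qquad\lambda_2\le Ch^{2m}b^2/(b^2+\kappa^2).$$
The second bound implies $\tau\le Cg$ and $\lambda_2\kappa/b\le C(gh)^m$.

If $\mu_*=\lambda_1b$, then $\lambda_1\le Cb$. So $nb^2\ge cL$, which suffices because $\Lambda\le3L$.

Otherwise $\mu\le Cb^2$, and hence $\omega\le C\max(1,b^2gh)$. The three inequalities in (A1) give, in turn,
$$nb^2\ge crL,\qquad nb^2\ge cL/g,\qquad nb^2\max(1,b^2gh)\ge c.$$
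The last implies $nb^2\ge c\min\{1,\sqrt{n/(gh)}\}$. Thus $nb^2\ge c\Lambda(r,\kappa)$. ∎

It remains to justify the remark on sparse minimizers. If $\|\hat\Theta\|_0\le n/L$, then $\hat\Theta-\Theta^0$ is supported on $2s$ fixed coordinates and at most $n/L$ others. The set of unit vectors of this kind has $\Gamma\le C\sqrt{s+n}$. For $s\le n$, (A4) therefore gives $\mathcal E(\hat\theta)\le C\|\hat\Theta-\Theta^0\|^2$ for all such fits, with probability tending to one.

### Proof of Theorem 2

For $R>0$ and a fixed $\theta^*$ with $\mathrm{Pen}(\theta^*)\le R^2$, define
$$T_R=\{\Theta(\theta)-\Theta(\theta^*):\ \mathrm{Pen}(\theta)\le R^2,\ \|\Theta(\theta)-\Theta(\theta^*)\|\le R\}.$$

**Lemma 4.** *Suppose that the tuning is $K$-admissible, $r\le3$, and $p^{-1/2}\le\mu\le\kappa^2$. For each fixed $U$ and all $R\le U$,*
$$\Gamma(T_R)\le C_U\big(R+R^2\sqrt{n/K}\big),\tag{A9}$$
*where $C_U$ does not depend on $K$.*

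*Proof.* The $\alpha$ block contributes at most $\sqrt q\,R$. We bound the other blocks one at a time. Note that $\nu\le\sqrt{3\mu}\le\sqrt3\kappa$.

In this proof, $\Pi(I)$ denotes the sum of the local penalties of $\theta$ and $\theta^*$. Its total is at most $2R^2$. Call $j$ *large* if some factor of $\theta$ or $\theta^*$ exceeds $\nu$ in absolute value at $j$. Each large index costs at least $\mu/2$, so there are $o(p)$ of them.

We use a Calderón–Zygmund stopping rule, starting from $[1,p]$. Discard an interval if it has no large index. Keep it if the proportion of large indices exceeds $1/(12m)$. Otherwise split it into two nearly equal halves and repeat.

A split interval has length at least $12m$, and each half has at least a third of that length. So the kept intervals are disjoint, cover all large indices, and have length at least $4m$. At most a quarter of the indices in each are large. On a kept interval $I$ we have $\mu|I|\le C\Pi(I)$. If $\lambda_2>0$, Lemma 1(a) shows that every factor $u$ satisfies
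$$[u]_I\le C\Big\{\min\Big(\nu,\frac{\Pi(I)}{\lambda_1|I|}\Big)+|I|^{m-1/2}\sqrt{\Pi(I)/\lambda_2}\Big\}.\tag{A10}$$
Call a kept interval *light* if $\Pi(I)<\mu\tau/2$, and *heavy* otherwise.

*Indices outside the kept intervals.* Here $|\eta_{kj}|\le\sqrt3|\beta_j|$ and $\sum_j|\beta_j|\le2R^2/\lambda_1$. The same holds for $\theta^*$. These indices contribute at most $CR^2\sqrt L/\lambda_1$ to $\Gamma(T_R)$.

*Light intervals.* Every kept interval has $\Pi(I)\ge\mu/2$. So a light interval can exist only if $\tau>1$, and then $\lambda_2=\tau^{2m}$ and $|I|\le C\tau$. The second term in (A10) is thus at most $C\sqrt{\Pi(I)/\tau}$. It follows that
$$[u]_I\le C\sqrt\mu\le C\kappa,\qquad\sqrt{|I|}\,[u]_I\le C\Pi(I)\Big(\frac1{\lambda_1}+\frac1{\sqrt{\mu\tau}}\Big).$$
By Lemma 1(b), the second bound also holds for the products $\eta_k$.

The Cauchy–Schwarz inequality, Lemma 1(c) and Gaussian concentration give
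$$|z_I'v_I|\le\|M_{I,|I|}^{-1/2}z_I\|\sqrt{|I|}\,[v]_I,\qquad\mathbb E\max_{|I|\ge4m}\|M_{I,|I|}^{-1/2}z_I\|\le C\sqrt L.\tag{A11}$$
Hence the light intervals contribute at most $CR^2\sqrt L\{\lambda_1^{-1}+(\mu\tau)^{-1/2}\}$.

*Heavy intervals.* There are at most $H=4R^2/(\mu\tau)$ of them, with total length at most $CR^2/\mu$. Put $w=\lfloor\min(\tau,\omega)\rfloor$ and $w_I=\min(w,|I|)$.

Suppose that $w>1$. Then $w_I^m\|\Delta^m\beta\|_I\le\sqrt{2\Pi(I)}$. By Lemma 1(b) and (A10),
$$\begin{aligned}w_I^m\|\Delta^m\eta_k\|_I&\le\frac{Cw_I^m|I|^{1/2-m}}\kappa\Big\{\nu^2+\frac{|I|^{2m-1}\Pi(I)}{\lambda_2}\Big\}\\&\le C\sqrt{\mu|I|}+C(\mu|I|)^{m-1/2}\Pi(I)\ \le\ C_U\sqrt{\Pi(I)}.\end{aligned}$$
The same bounds hold for $\theta^*$. Therefore each G block $v$ of $\Theta(\theta)-\Theta(\theta^*)$ satisfies
$$\sum_{I\text{ heavy}}\|v\|_{I,w_I}^2\le C_UR^2.$$
For $w=1$, this follows directly from $\|v\|\le R$.

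The heavy intervals thus contribute at most
$$C_UR\ \mathbb E\max_{\mathcal I}\Big(\sum_{I\in\mathcal I}\|M_{I,w_I}^{-1/2}z_I\|^2\Big)^{1/2},$$
where $\mathcal I$ ranges over the at most $p^{3H}$ possible families of heavy intervals. Each term in the maximum is $1$-Lipschitz in $z$. By Lemma 1(c), its second moment is at most $C\{H+R^2/(\mu w)\}$. So this contribution is at most
$$C_UR^2\Big(\frac1{\mu w}+\frac L{\mu\tau}\Big)^{1/2}.$$
By (A1), each of the three contributions is at most $C_UR^2\sqrt{n/K}$. ∎

**Lemma 5.** *Suppose that the conclusion of Lemma 4 holds with a sufficiently large constant $K$. Let $\theta^0\in\mathcal F$ have $\mathrm{Pen}(\theta^0)\le2(q+1)$. Then, with probability tending to one uniformly in $\theta^0$, every minimizer satisfies*
$$\mathcal E(\hat\theta)\le C\{\mathrm{Pen}(\theta^0)+L/n\}.$$

*Proof.* We use (A4) with $y=\sqrt{L/K}$. Comparison with $\theta=0$ gives $\mathrm{Pen}(\hat\theta)\le C_3^2$ and $\|D\hat\Theta\|\le C_3\sqrt n$, for a constant $C_3$ independent of $K$.

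Suppose that $\|\hat\Theta\|>C_3$. Multiply $\hat\alpha$ and $\hat\beta$ by $C_3/\|\hat\Theta\|$. This multiplies $\hat\Theta$ by the same number and does not increase the penalty. The resulting vector $v$ has norm $C_3$ and lies in the set $T_{C_3}$ formed with $\theta^*=0$. For large $K$, (A4) and (A9) give $\|Dv\|\ge\sqrt n\|v\|/2$. Hence $\|\hat\Theta\|\le2C_3$ in all cases.

Now take $\theta^*=\theta^0$, and put
$$\hat v=\hat\Theta-\Theta^0,\qquad\hat R^2=\|\hat v\|^2+\mathrm{Pen}(\hat\theta),\qquad R_0^2=\mathrm{Pen}(\theta^0)+L/n.$$
Both $\hat R$ and $R_0$ are at most $U/2$, for a constant $U$ independent of $K$. Apply (A4) to the $O(\log n)$ sets $T_R$ with $R=2^iR_0\le U$, $i\ge0$. The total failure probability is $O(e^{-L/K}\log n)=o(1)$. Since $R^2\ge L/n$, every $v\in T_R$ then satisfies
$$\big|n^{-1/2}\|Dv\|-\|v\|\big|+n^{-1}|\varepsilon'Dv|\le CR^2/\sqrt K.$$

Take the smallest such $R\ge\hat R$. Then $\hat v\in T_R$ and $R^2\le R_0^2+4\hat R^2$. Comparison with $\theta^0$ gives
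$$\frac{\|D\hat v\|^2}{2n}+\mathrm{Pen}(\hat\theta)\le\frac{CR^2}{\sqrt K}+R_0^2.$$
Also $\|\hat v\|^2\le2\|D\hat v\|^2/n+CR^2/K$. Hence $\hat R^2\le CR^2/\sqrt K+4R_0^2$. For large $K$ this forces $R\le CR_0$, which bounds both parts of $\mathcal E$. ∎

To prove Theorem 2, fix $K$ as in Lemma 5 and use the tuning (3). Then $\mu=ab^2\in[p^{-1/2},\kappa^2]$, and $\mathrm{Pen}(\theta^0)\le(q+1)asb^2$ on $\mathcal F$. Since $r\le3$ and $\tau\ge ag$,
$$n\lambda_1^2\ge aC_\delta L/3,\qquad n\mu\tau\ge a^2C_\delta L.$$
If $g=1$ or $gh\le n$, then $\Lambda\ge1$, and so $n\mu\omega\ge aC_\delta$. Otherwise $\omega\ge a^2b^2gh$, and so
$$n\mu\omega\ge a^3nb^4gh\ge a^3C_\delta^2.$$
For given $a$, the tuning is therefore $K$-admissible once $C_\delta$ is large.

Finally, $L/n\le b^2g/C_\delta\le sb^2/C_\delta$. Lemmas 4 and 5 give $\mathcal E(\hat\theta)\le C(a+C_\delta^{-1})sb^2$. Choose $a$ small and then $C_\delta$ large. ∎

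### Proof of Theorem 3

(a) Let $k=\lfloor s/h\rfloor$ and $N=\lfloor p/h\rfloor$, so that $N/k=p^{1-o(1)}$. The sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10) provides at least $\exp(ckL)$ subsets $T\subset\{1,\dots,N\}$ of size $k$ whose pairwise symmetric differences have size at least $k/2$.

For each $T$, take $\alpha=0$, $\gamma=0$ and $\beta=c_0b\sum_{i\in T}f_{h,i}$. These parameters lie in $\mathcal F$. Their pairwise squared distances lie between $csb^2$ and $2sb^2$. Their pairwise Kullback–Leibler divergences are therefore at most $nsb^2\le2khnb^2$. If $nb^2$ is at most a sufficiently small multiple of $L/h$, Fano's inequality gives the claim.

(b) Take $K\ge1$ large enough for Lemma 5. Here $\mu=ab^2$ and $\lambda_2=ah^{2m}$, and the modification adds $\frac a2\|u\|^2$ to the penalty of each factor $u$. The proof of Lemma 5 uses only (A9), nonnegativity of the penalty, $\mathrm{Pen}(0)=0$, and the fact that shrinking $\beta$ does not increase the penalty. So it suffices to verify (A9) for the modified penalty.

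*The $\beta$ block.* The modified penalty dominates the original one. Since $a\le1$, both $n\lambda_1^2$ and $n\mu\tau$ are at least $a^2nb^2h=KL$. Also $\mu\ge KL/(nh)\ge p^{-1/2}$. For this block, the proof of Lemma 4 applies with $w=\lfloor\tau\rfloor$ and does not use the third inequality in (A1).

*The $\eta_k$ blocks.* Partition $[1,p]$ into intervals with lengths between $h$ and $2h$. If the modified penalty is at most $R^2$, then every factor satisfies $\sum_Ih[u]_I^2\le CR^2/a$. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\sum_I\sqrt{|I|}\,[\eta_k]_I\le\frac{CR^2}{ab\sqrt h}.$$
This holds for both $\theta$ and $\theta^*$. By (A11), each such block contributes at most
$$\frac{CR^2\sqrt L}{ab\sqrt h}=CR^2\sqrt{n/K}.$$
This proves (A9).

On $\mathcal F$, the modified penalty is at most $\frac32(q+1)asb^2$. Moreover, $L/n=a^2hb^2/K\le asb^2$. Lemma 5 now gives $\mathcal E(\hat\theta)\le Casb^2$. ∎
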